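# Minimax Rates for the Residual Network in Multivariate Varying-Coefficient Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multivariate varying-coefficient models are often fitted to learn which outcomes stay dependent once heterogeneous covariate effects are removed. Existing theory for these models controls the residual precision matrix only through the error of the whole fit. We determine the minimax exponent for the precision matrix itself. The numbers of outcomes, covariates and modifiers may grow polynomially in $n$, and the design density is unknown and need not be continuous. Each pair of outcomes depends on $p$ unknown covariates, whose effects are $\alpha$-Hölder functions of $d$ unknown modifiers, with $\alpha\le1$. Put $\kappa=d/\alpha$. For graphs of bounded degree, the minimax error and the weakest recoverable edge both have size $n^{-\gamma+o(1)}$. Here $\gamma=1/2$ if $\kappa\le4$, and otherwise
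$$
\gamma=\frac2\kappa+\frac{2(1-4/\kappa)}{D+4},\qquad D=\min_{2\le k\le p+2}\Big\{(k-1)\kappa+\frac{2(p+2-k)}{k}\Big\}.
$$
When $\kappa>4$, every additional covariate therefore costs a power of $n$, and the exponent has infinitely many phase transitions in $p$. The optimal estimator averages over $k$-tuples of observations whose covariates are nearly affinely dependent. It relies on a multilinear smoothing inequality that permits bias cancellation under arbitrarily rough designs.

## 1 Introduction

In studies with several outcomes, the dependence that survives covariate adjustment is often a main object of interest. Two drugs whose responses remain associated after adjustment for molecular features, for example, may act through a common mechanism. When the covariate effects themselves change with context, a natural model is the multivariate version of the varying-coefficient model of Hastie and Tibshirani (1993),
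$$
\boldsymbol y\mid \boldsymbol x,\boldsymbol z\sim\mathcal N_q\big(\boldsymbol B(\boldsymbol x)^\top\tilde{\boldsymbol z},\ \Omega^{-1}\big),\qquad \tilde{\boldsymbol z}=(1,\boldsymbol z^\top)^\top. \tag{1}
$$
Here $\boldsymbol z\in[0,1]^{\bar p}$ contains the covariates and $\boldsymbol x\in[0,1]^{\bar d}$ contains the effect modifiers. The nonzero off-diagonal entries of $\Omega$ are the edges of the *residual network*.

Ghosh and Deshpande (2026) fit (1) with tree ensembles and a graphical horseshoe prior. They give a single contraction rate for the mean and $\Omega$ together, and leave a sharp minimax theory open. A joint rate cannot be faster than the rate for the mean, which is $n^{-\alpha/(2\alpha+d)}$ for an $\alpha$-Hölder function of $d$ variables. It therefore does not say how weak an edge can be and still be learned.

The difficulty is confounding. Variation in $\boldsymbol B$ that is too fine to estimate, and is shared by two outcomes, resembles residual correlation. We determine, up to a factor $n^{o(1)}$, how much correlation it can imitate.

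### 1.1 Related work

One line of work concerns the coefficient functions. Klopp and Pensky (2015) obtained minimax rates in sparse varying-coefficient models, and Ghosh, Bhogale and Deshpande (2025) studied tree priors in this setting. For these targets, a fixed number of active covariates affects only the constant in the rate.

A second line concerns covariate-adjusted graphical models with a sparse linear mean (Cai et al., 2013; Chen et al., 2016). Under sufficient sparsity, entries of $\Omega$ can then be estimated at the parametric rate.

The closest work concerns the error variance in ordinary nonparametric regression, which is (1) with one outcome and no covariates $\boldsymbol z$. On a fixed grid the rate is $n^{-1/2}\vee n^{-2\alpha/d}$ (Wang et al., 2008; Cai et al., 2009). Under random design and $\alpha\le1$, close pairs give $n^{-1/2}\vee n^{-4\alpha/(4\alpha+d)}$ (Robins et al., 2008; Shen et al., 2020). Aronow and Lopatto (2026) proved that this rate is minimax for rough densities bounded above and below, and also found the exponent for $\alpha>1$.

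We borrow several ideas from this literature. The use of two spatial scales is due to Aronow and Lopatto (2026) and Dobriban et al. (2026). The use of two independent pilot fits follows Newey and Robins (2018). Our lower bound follows the plan of Aronow and Lopatto: trade the cost of an interpolation kernel against its defect, join local perturbations by weights whose squares sum to one, and tilt the prior to cancel the normalization of the design density.

### 1.2 Our contributions

We find the minimax exponent for $\Omega$ for every $\alpha\in(0,1]$, every number of active modifiers, and every number of active covariates. This is the smoothness range in which piecewise-constant trees can be rate optimal. The active sets are unknown and may differ between outcomes. The same exponent is the threshold for graph recovery and for the length of valid intervals.

The proof has two main new ingredients. The first is an inequality showing that a random affine contrast of $k$ covariate vectors has a density with about $k-2$ derivatives, even when their own densities are merely bounded. Signed kernels can then cancel bias with no smoothness assumption on the design. The second is an interpolation scheme built from Haar measure on triangular matrices and a stopping rule. It shows that no configuration of design points can be exploited further.

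Section 2 constructs the estimator, Section 3 states the results, and Section 4 discusses their scope. All proofs are in the Supplementary Materials.

## 2 Estimating the residual network

Fix integers $p\ge0$ and $d\ge1$, and a smoothness $\alpha\in(0,1]$. Define
$$
\kappa=\frac d\alpha,\qquad D_k=(k-1)\kappa+\frac{2(p+2-k)}k,\qquad D=\min_{2\le k\le p+2}D_k,
$$
$$
\gamma=\begin{cases}1/2,&\kappa\le4,\\[2pt] \dfrac2\kappa+\dfrac{2(1-4/\kappa)}{D+4},&\kappa>4.\end{cases} \tag{2}
$$
Let $k$ be the smallest minimizer of $D_k$ if $\kappa>4$, and let $k=2$ otherwise.

We first estimate the error variance $\sigma^2$ of a scalar response $Y$, using a candidate set of $d$ modifiers and $p$ covariates. Write $x\in[0,1]^d$ and $z\in[0,1]^p$ for these coordinates. We use three independent samples, each of Poisson size with mean $N$.

**Blocks and cells.** For a large constant $M_0$, set
$$
H=\lfloor N^{1/d}\rfloor^{-1},\qquad M=\big\lceil M_0+N^{(1-4/\kappa)/\{\alpha(D+4)\}}\big\rceil,\qquad h=H/M,
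$$
$$
a=H^\alpha,\qquad \delta=M^{-\alpha},\qquad t=\delta^{2/k}.
$$
Partition the modifier space into cubic *blocks* of side $H$. Partition each block into cubic *cells* of side $h$. A coefficient function varies by $O(a)$ over a block and by $O(a\delta)$ over a cell.

**Pilot slopes.** In each of the first two samples, take the first $p+1$ observations in a block $Q$. Call $Q$ *usable* if these observations exist and, in both samples, the matrix with rows $(1,z_i^\top)$ has smallest singular value at least $c_1$. The constant $c_1>0$ is chosen so that this has positive probability for uniform $z_i$. For a usable block, let $\hat b_Q^{(1)}$ and $\hat b_Q^{(2)}$ be the slopes of the two affine functions of $z$ that interpolate the responses.

**Affine contrasts.** Let $\lambda=(\lambda_0,\dots,\lambda_{k-1})$, where $\lambda_0=-1$ and the other entries are positive and sum to one. We draw $\lambda$ from a probability measure $\varpi$ and use a kernel $K$ on $\mathbb R^p$, chosen as follows.

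- If $k=2$, then $\lambda=(-1,1)$ and $K$ is the indicator of $[-1,1]^p$. When $p=0$, take $K=1$ and omit the slopes.
- If $k\ge3$, then $\varpi$ has a smooth density with compact support in the open simplex. The kernel is real, its Fourier transform lies in $C_c^\infty$ and equals one near zero, and its negative part $K^-$ has sufficiently small integral.

Such kernels exist. Take a probability density $K_0$ with $\hat K_0\in C_c^\infty$, and a real $K_1$ with $\hat K_1\in C_c^\infty$ equal to one near zero. Put $K_{1,T}=T^{-p}K_1(\cdot/T)$. Then $K_0+K_{1,T}-K_{1,T}*K_0$ has the required transform and tends to $K_0$ in $L^1$ as $T\to\infty$.

Write $K_t=t^{-p}K(\cdot/t)$. For a $k$-tuple from the third sample, put $v=\sum_i\lambda_iz_i$ and $Y_\lambda=\sum_i\lambda_iY_i$. Define
$$
U=\frac{h^d}{(Nh^d)^k}\sum\int K_t(v)\,\big(Y_\lambda-v^\top\hat b_Q^{(1)}\big)\big(Y_\lambda-v^\top\hat b_Q^{(2)}\big)\,\varpi(d\lambda),
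$$
$$
V=\frac{h^d}{(Nh^d)^k}\sum\int K_t(v)\,|\lambda|^2\,\varpi(d\lambda).
$$
Both sums run over ordered $k$-tuples of distinct observations that share a cell of a usable block $Q$. The variance estimate is $U/V$, or zero if $V=0$.

**Unknown active sets.** Split the data into $\lceil C_1\log n\rceil$ groups of $6N$ observations, with $C_1$ a large constant and $N\asymp n/\log n$. Compute $U/V$ in each group, returning zero if the three Poisson sizes total more than $6N$. Take the median over groups, and then the minimum over candidate sets.

**The precision matrix.** Apply this procedure to $y_r+y_{r'}$ and $y_r-y_{r'}$. Let $\hat\Sigma_{rr'}$ be one quarter of the difference of the two estimates. Finally, let $\hat\Omega$ minimize $\max_{r,r'}|(\Omega^{-1}-\hat\Sigma)_{rr'}|$ over the compact set in Assumption A3 below.

## 3 Theoretical results

### 3.1 Notation and definitions

We observe $n$ independent copies of $(\boldsymbol x,\boldsymbol z,\boldsymbol y)$ from (1). The rows of $\boldsymbol B$ are indexed from $0$, and row $0$ is the intercept. The quantities $\alpha,d,p$, $s_0\ge1$ and $C_0>1$ are fixed. Constants $c,C$ may depend on them and on any other quantity declared fixed, but not on $n$.

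### Model assumptions

**A1 (Smoothness and sparsity).** Every coefficient satisfies $|B_{jr}|\le1$ and $|B_{jr}(\boldsymbol x)-B_{jr}(\boldsymbol x')|\le|\boldsymbol x-\boldsymbol x'|^\alpha$. For each pair of outcomes, the two corresponding columns of $\boldsymbol B$ together involve at most $p$ covariates besides the intercept, and at most $d$ modifiers.

**A2 (Design).** Every collection of at most $2d$ modifiers and at most $2p$ covariates has a joint density with values in $[1/C_0,C_0]$.

**A3 (Precision matrix).** The eigenvalues of $\Omega$ lie in $[1/C_0,C_0]$, and each row has at most $s_0$ nonzero off-diagonal entries.

**A4 (Growth).** We have $\bar p\ge p$, $\bar d\ge d$, $q\ge2$ and $\max(\bar p,\bar d,q)\le n^{C_0}$.

For given dimensions satisfying A4, let $\mathcal P_n$ be the class of laws satisfying A1–A3. No separation from zero is required of the coefficient functions, so the active sets need not be recoverable.

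We first bound the error of the covariance estimate.

**Proposition 1 (Upper bound).** *For all large $n$ and every law in $\mathcal P_n$, with probability at least $1-1/n$,*
$$
\max_{r,r'}\big|\hat\Sigma_{rr'}-(\Omega^{-1})_{rr'}\big|\le C\Big(\frac{\log n}{n}\Big)^{\gamma}.
$$

Any polynomially weaker correlation can be hidden completely by the coefficient functions.

**Proposition 2 (Indistinguishable networks).** *Fix $\epsilon>0$. Let $\rho=n^{-\gamma-\epsilon}$ and $\boldsymbol e=(1,1,0,\dots,0)^\top/\sqrt2$. For all large $n$ and each $\theta\in[0,1]$, there is a prior on $\mathcal P_n$ under which*
$$
\Omega^{-1}=I+\theta\rho\,\boldsymbol e\boldsymbol e^\top,
$$
*such that the resulting marginal laws $\mathbb P_\theta$ of the sample satisfy $\sup_\theta\mathrm{TV}(\mathbb P_\theta,\mathbb P_0)\to0$.*

Together these give the main result.

**Theorem 1 (Minimax exponent).** *With $\gamma$ as in (2),*
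$$
\inf_{\tilde\Omega}\ \sup_{\mathcal P_n}\ \mathbb E\|\tilde\Omega-\Omega\|_{\rm op}=n^{-\gamma+o(1)}.
$$
*The estimator $\hat\Omega$ has risk at most $C(\log n/n)^\gamma$. Both statements also hold for the entrywise maximum norm.*

**Corollary 1 (Edge recovery and interval length).** *Fix $\epsilon>0$.*

1. *If every edge has $|\omega_{rr'}|\ge n^{-\gamma+\epsilon}$, thresholding $\hat\Omega$ recovers the network with probability tending to one, uniformly.*
2. *If edges are only required to have $|\omega_{rr'}|\ge n^{-\gamma-\epsilon}$, every procedure has worst-case error probability at least $1/2-o(1)$.*
3. *Every data-dependent interval $I_n$ satisfies*
$$
\inf_{\mathcal P_n}\mathbb P\big(\omega_{12}\in I_n,\ |I_n|\le n^{-\gamma-\epsilon}\big)\to0.
$$

Part 3 applies to credible intervals under any prior. When $d>4\alpha$, intervals of parametric length have worst-case coverage tending to zero.

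**Phase transitions.** Suppose $\kappa>4$. Since $D_{k+1}-D_k=\kappa-2(p+2)/\{k(k+1)\}$, the optimal tuple size is the smallest $k\ge2$ with
$$
\kappa\,k(k+1)\ge2(p+2).
$$
The choice $k=2$ is optimal exactly when $p\le3\kappa-2$, and $k\sim\sqrt{2p/\kappa}$ for large $p$. The exponent decreases strictly with $p$. It starts at the close-pair value $4/(\kappa+4)$ and tends to the fixed-grid value $2/\kappa$. For $\kappa=10$ the values are as follows.

| $p$ | 0 | 5 | 40 | 100 | $\to\infty$ |
|---|---|---|---|---|---|
| $k$ | 2 | 2 | 3 | 5 | $\to\infty$ |
| $\gamma$ | 0.286 | 0.263 | 0.224 | 0.214 | 0.200 |

Throughout this regime, $\gamma$ is more than twice the exponent $1/(\kappa+2)$ for the mean. Edges can thus be recovered at strengths far below the *squared* minimax error of the fitted surfaces.

**The role of the design.** The dependence on $p$ comes from not knowing the design. If the design law and active sets are known, one can project the mean onto functions that are affine in $z$ on cubes of side $h$. The usual second-order U-statistic (Robins et al., 2008) then has bias $O(h^{2\alpha})$ and variance $O(n^{-1}+n^{-2}h^{-d})$. For $\kappa>4$, this gives the exponent $4/(\kappa+4)$ for every $p$.

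## 4 Discussion

The residual network has its own minimax rate, which is much faster than the rate for the coefficient surfaces. It is parametric up to logarithms exactly when $d\le4\alpha$. Beyond that point it depends on the number of covariates, although they enter the model linearly.

The result has several limits. It identifies the exponent but not the subpolynomial factor. The estimator uses $\alpha$, $d$ and $p$, and its search over candidate sets is practical only when $d$ and $p$ are small. We have not treated $\alpha>1$ or growing graph degree. Finally, the least favorable laws make two outcomes share their active variables. The rate may be faster if their active sets are known to be disjoint.

# Supplementary Materials

## S1 Proofs

Lemmas S1 and S2 are used for the upper bound, and Lemmas S3 and S4 for the lower bound. For a measure, $\|\cdot\|$ denotes the total variation norm.

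### S1.1 Auxiliary lemmas

**Lemma S1 (Multilinear smoothing).** *Let $k\ge3$ and $p\ge1$. Let $\varpi$ have a smooth, possibly signed, density with compact support in the open simplex. Let $\hat\Phi\in C_c^\infty(\mathbb R^p\setminus\{0\})$ and $\Phi_t=t^{-p}\Phi(\cdot/t)$. For bounded functions $w_0,\dots,w_{k-1}$ supported in $[0,1]^p$, and any $i\ne j$,*
$$
\Big|\iint\Phi_t\Big(\sum_l\lambda_lz_l\Big)\prod_lw_l(z_l)\,dz\,\varpi(d\lambda)\Big|\le Ct^{k-2}\|w_i\|_2\|w_j\|_2\prod_{l\ne i,j}\|w_l\|_\infty .
$$

*Proof.* Write $\Phi_t(v)=\int\phi(t\xi)e^{-\mathrm i\xi\cdot v}d\xi$ with $\phi\in C_c^\infty(\mathbb R^p\setminus\{0\})$. In polar coordinates $\xi=s\theta$, the integral equals
$$
\int_{S^{p-1}}\int_0^\infty s^{p-1}\phi(ts\theta)\int\prod_l\hat w_l(\lambda_ls\theta)\,\varpi(d\lambda)\,ds\,d\theta .
$$
Substitute $s_l=s\lambda_l$ for $1\le l\le k-1$, and write $\mathbf s=(s_1,\dots,s_{k-1})$. Then $s=\sum_ls_l$ and $d\mathbf s=s^{k-2}\,ds\,d\lambda$. The integral becomes
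$$
t^{k-1-p}\int_{S^{p-1}}\int_{\mathbb R^{k-1}}m_\theta(t\mathbf s)\,\hat w_0(-s\theta)\prod_{l\ge1}\hat w_l(s_l\theta)\,d\mathbf s\,d\theta, \tag{S1}
$$
where $m_\theta(\mathbf s)=s^{p-k+1}\phi(s\theta)\varpi(\mathbf s/s)$.

The functions $m_\theta$ are smooth uniformly in $\theta$, and are supported in one compact subset of $(0,\infty)^{k-1}$. Choose an even $\beta\in C_c^\infty(\mathbb R\setminus\{0\})$ that equals one at every $s_l$ and every $s$ arising from this set. Let $F_{l,\theta}$ be the function on $\mathbb R$ with Fourier transform $s\mapsto\beta(ts)\hat w_l(s\theta)$.

We separate the variables as in Coifman and Meyer (1978). Write $m_\theta(\mathbf s)=\int\check m_\theta(y)e^{\mathrm iy\cdot\mathbf s}dy$, where $\sup_\theta\|\check m_\theta\|_1\le C$. The inner integral in (S1) is then
$$
(2\pi)^{k-1}\int\check m_\theta(y)\int_{\mathbb R}F_{0,\theta}(r)\prod_{l\ge1}F_{l,\theta}(r+ty_l)\,dr\,dy .
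$$
Its modulus is at most $C\|F_{i,\theta}\|_2\|F_{j,\theta}\|_2\prod_{l\neq i,j}\|F_{l,\theta}\|_\infty$.

The function $F_{l,\theta}$ is the Radon transform of $w_l$ in direction $\theta$, convolved with a kernel of bounded $L^1$ norm. Sections of the cube have bounded area, so $\|F_{l,\theta}\|_\infty\le C\|w_l\|_\infty$. Also $|s|\asymp1/t$ on the support of $\beta(t\,\cdot)$. Plancherel's theorem and polar coordinates therefore give
$$
\int_{S^{p-1}}\|F_{l,\theta}\|_2^2\,d\theta\le Ct^{p-1}\|w_l\|_2^2 .
$$
Cauchy–Schwarz in $\theta$ now yields the factor $t^{k-1-p}\,t^{p-1}=t^{k-2}$. ∎

**Lemma S2 (Kernel moments).** *With the choices of Section 2, put $K^\sharp(z_0,\dots,z_{k-1})=\int|K_t(v)|\,\varpi(d\lambda)$. The integral of $K^\sharp$ in any one argument is at most $C$, and*
$$
\int_{[0,1]^{pk}}(K^\sharp)^2\le Ct^{-(p+2-k)}.
$$

*Proof.* The first claim holds because every $|\lambda_i|$ is bounded away from zero. The second is immediate for $k=2$.

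If $k\ge3$, then $D_k<D_{k-1}$ and $\kappa>4$. This gives $p+2>2k(k-1)$, and in particular $p>k-2$. Expand the square using two weight vectors $\lambda,\lambda'$, and integrate in $z_0$. The result is at most
$$
t^{-p}\bar K\Big(t^{-1}\sum_{i\ge1}(\lambda_i-\lambda_i')z_i\Big),
$$
where $\bar K$, the autocorrelation of $|K|$, is bounded and integrable. Integrating in the $z_i$ with the largest coefficient gives $C\min(t^{-p},|\lambda-\lambda'|^{-p})$. Since $\lambda'$ ranges over a space of dimension $k-2<p$, the remaining integral is at most $Ct^{k-2-p}$. ∎

For the next two lemmas, let $\mathcal U=[-1,1]^d\times[0,1]^p$, with points $u=(x,z)$. Let $\mathcal H$ be the set of functions $b_0(x)+b(x)^\top z$ on $\mathcal U$ whose coefficients have supremum norm and $\alpha$-Hölder seminorm at most one.

Let $\mathbf u=(u_0,\dots,u_{m-1})$. We say that a kernel $\mathcal C(\mathbf u;u,u')$ has *cost* at most $A$ if
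$$
\mathcal C(\mathbf u;u,u')=\int\prod_i\psi_i(u_i)\,g(u)\,g'(u')\,d\mu
$$
for a signed measure $\mu$ with $\|\mu\|\le A$, carried by continuous functions $|\psi_i|\le1$ and $g,g'\in\mathcal H$. Allowing complex factors changes the cost of a real kernel by at most a constant factor, as one sees by expanding into real and imaginary parts.

In both lemmas, $\delta\le1/4$ is a power of $1/2$ and $\ell=\log(1/\delta)$.

**Lemma S3 (Interpolation).** *For each fixed $m\ge1$, there are a function $\chi:\mathcal U^m\to[0,1]$ and a kernel $\mathcal C$ of cost at most $C\delta^{-2}\ell^C$ such that*
$$
\mathcal C(\mathbf u;u_i,u_j)=\chi(\mathbf u)\,\mathbf 1\{i=j=0\}\quad\text{for a.e. }\mathbf u,\qquad \int_{\mathcal U^m}(1-\chi)\le C\delta^D\ell^C .
$$

*Proof.* We construct a random function that equals one at $u_0$ and vanishes at the other points. It uses $z$ to remove the points whose modifiers are closest to $x_0$, and a bump in $x$ to remove the rest.

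**Modifier scales.** Let $\eta$ be smooth, radial and nonincreasing, equal to one for $|x|\le1$ and zero for $|x|\ge2$. Put $\eta_s(x)=\eta(x/s^{1/\alpha})$. For dyadic $s\in[\delta,1]$, define
$$
\zeta_\delta=\eta_{2\delta},\qquad \zeta_s=\eta_{2s}-\eta_s\quad(\delta<s<1),\qquad \zeta_1=1-\eta_1 .
$$
These functions are nonnegative and sum to one. Each is the Fourier transform of a measure of bounded norm, and $\int_{[-2,2]^d}\zeta_s\le Cs^\kappa$. For $s>\delta$, the function $\zeta_s$ vanishes on $|x|\le s^{1/\alpha}$.

Independently give each point $l\ge1$ the label $s$ with probability $\zeta_s(x_l-x_0)$. Renumber these points so that $s_1\le\dots\le s_{m-1}$, breaking ties by index. Put $s_m=1$.

**Covariate scales.** Let $j_*=\min(p,m-1)$. For $j\le j_*$, let $Z_j$ be the matrix with columns $z_1-z_0,\dots,z_j-z_0$. It has full column rank almost everywhere. For a full-rank matrix $W$, write $\operatorname{tri}(W)$ for its upper triangular QR factor with positive diagonal, and $W^+=(W^\top W)^{-1}W^\top$.

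Let $\Gamma$ be an independent random upper triangular $j_*\times j_*$ matrix. Its entries are independent, with smooth compactly supported densities, and its diagonal entries lie in $[1/(2\sqrt p),1/\sqrt p]$. Put $R=\Gamma\operatorname{tri}(Z_{j_*})$. The entries of $R$ are bounded and $0<R_{ll}\le1$. Define
$$
T_j=\prod_{l\le j}R_{ll}^{-(l+1)},\qquad \tau=\min\{0\le j\le j_*:\ T_j<(s_{j+1}/\delta)^2\},
$$
where $T_0=1$ and $\min\emptyset=\infty$. If $j_*=0$, no matrices are needed.

**The kernel.** Set
$$
g_j(x,z)=\eta_{s_{j+1}}\big(2(x-x_0)\big)\,\big\{1-\mathbf 1^\top Z_j^+(z-z_0)\big\},
$$
where the expression in braces is one for $j=0$. Clearly $g_j(u_0)=1$, and the second factor vanishes at $u_1,\dots,u_j$. On $\{\tau=j\}$ we have $s_{j+1}>\delta$, because $T_j\ge1$. The first factor then vanishes at every $u_l$ with $l>j$. The required identity therefore holds with
$$
\mathcal C(\mathbf u;u,u')=\mathbb E\big[\mathbf 1\{\tau<\infty\}\,g_\tau(u)g_\tau(u')\mid\mathbf u\big],\qquad \chi(\mathbf u)=\mathbb P(\tau<\infty\mid\mathbf u).
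$$

**Bounding the cost.** Fix the labels and the value $j$ of $\tau$. There are at most $C\ell^m$ choices. By Fourier inversion, the label probability $\prod_l\zeta_{s_l}(x_l-x_0)$ is a mixture, of bounded norm, of products of unimodular functions of the individual $x_l$.

Each of the two bump factors in $g_j(u)g_j(u')$ contributes a factor $C/s_{j+1}$. Indeed, $\hat\eta$ decays rapidly, and $x\mapsto\exp(\mathrm i\xi\cdot x/s^{1/\alpha})$ has Hölder norm at most $C(1+|\xi|^\alpha)/s$.

The event $\{\tau=j\}$ depends on $R$ only through its leading $j\times j$ block. In this paragraph we call that block $R$. It equals $\Gamma_j\operatorname{tri}(Z_j)$, where $\Gamma_j$ is the leading block of $\Gamma$. Right multiplication by an upper triangular matrix $A$ has Jacobian $\prod_lA_{ll}^l$. Hence
$$
\mathfrak h(dR)=\prod_{l\le j}R_{ll}^{-l}\,dR
$$
is right invariant on upper triangular matrices with positive diagonal. If $\phi_j$ is the density of $\Gamma_j$ with respect to $\mathfrak h$, then $R$ has density
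$$
\phi_j\big(R\operatorname{tri}(Z_j)^{-1}\big)=\Psi(Z_jR^{-1}),\qquad \Psi(W):=\phi_j\big(\operatorname{tri}(W)^{-1}\big).
$$
The function $\Psi$ is fixed and smooth, with compact support inside the set of full-rank matrices.

With $W=Z_jR^{-1}$, we have $Z_j^+=R^{-1}W^+$. The product of $\Psi(W)$ with at most two entries of $W^+$ is a fixed $C_c^\infty$ function. It is thus a mixture of bounded norm of the exponentials $\exp\{\mathrm i\operatorname{tr}(\Xi^\top W)\}$. For fixed $R$, each exponential is a product of unimodular functions of $z_0,\dots,z_j$.

We may restrict the integral over $R$ to bounded matrices with $R_{ll}\le1$. For these, $\|R^{-1}\|\le C\prod_lR_{ll}^{-1}$. The cost for fixed $R$ is consequently at most $Cs_{j+1}^{-2}\prod_lR_{ll}^{-2}$. Integration against $\mathfrak h$ gives at most
$$
C\int_{\{\tau=j\}}s_{j+1}^{-2}\,T_j\prod_{l\le j}\frac{dR_{ll}}{R_{ll}}\le C\delta^{-2}\ell^j .
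$$
The last step uses $s_{j+1}^{-2}T_j<\delta^{-2}$ and $\delta\le R_{ll}\le1$ on $\{\tau=j\}$.

**Bounding the defect.** Let $\mathbf u$ be uniform on $\mathcal U^m$. A given sorted sequence of labels has probability at most
$$
C\prod_{l=1}^{m-1}s_l^\kappa=C\prod_{j=1}^{m-1}(s_j/s_{j+1})^{j\kappa}. \tag{S2}
$$
Given the labels and $\Gamma$, the $z_l$ remain independent and uniform. The $l$th diagonal entry of $\operatorname{tri}(Z_{j_*})$ is the distance from $z_l$ to the affine span of $z_0,\dots,z_{l-1}$. Conditionally on these earlier points,
$$
\mathbb P(R_{ll}\le r)\le Cr^{p+1-l}.
$$
Put $\vartheta_l=(p+1-l)/(l+1)$ and $X_l=\min(R_{ll}^{-(l+1)},\delta^{-2})$. Integrating the tail bound shows that $X_l^{\vartheta_l}$ has conditional mean at most $C\ell$. Hence $\mathbb E\prod_{l\le j_*}X_l^{\vartheta_l}\le C\ell^{j_*}$, given the labels.

If $\tau=\infty$, then $s_1=\delta$ and $X_1\cdots X_j\ge(s_{j+1}/s_1)^2$ for every $j\le j_*$. The truncation does not affect this, since $X_l\ge1$ and $s_{j+1}\le1$. The $\vartheta_l$ are positive and decreasing, so summation by parts on the logarithms gives
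$$
\prod_{l\le j_*}X_l^{\vartheta_l}\ge\prod_{j\le j_*}(s_{j+1}/s_j)^{2\vartheta_j}.
$$
By Markov's inequality, the probability of $\{\tau=\infty\}$ given the labels is at most $C\ell^{j_*}\prod_{j\le j_*}(s_j/s_{j+1})^{2\vartheta_j}$.

Multiply this bound by (S2). For $j\le p$, the exponent of $s_j/s_{j+1}$ is $j\kappa+2\vartheta_j=D_{j+1}$. For $j>p$, it is $j\kappa\ge D_{p+2}$. Every exponent is at least $D$, so the product of the ratios is at most $s_1^D=\delta^D$. Summing over the label sequences completes the proof. ∎

**Lemma S4 (A signed mixture of designs).** *Fix $m_*\ge1$ and $\eta_0\in(0,1)$. There is a signed measure $\mu$ on pairs $(w,g)$ of continuous functions, with $|w-1|\le\eta_0$ and $g\in\mathcal H$, such that $\|\mu\|\le C\delta^{-2}\ell^C$ and the following holds. For every $1\le m\le m_*$ and almost every $\mathbf u\in\mathcal U^m$,*
$$
\int\prod_lw(u_l)\,g(u_i)g(u_j)\,d\mu=\chi_i(\mathbf u)\,\mathbf 1\{i=j\},
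$$
*where $0\le\chi_i\le1$ and $\int(1-\chi_i)\le C\delta^D\ell^C$.*

*Proof.* Fix $m$. Sum the kernel of Lemma S3 over all permutations of $\mathbf u$, divide by $(m-1)!$, and symmetrize in $(u,u')$. The resulting kernel takes the values $\chi_i\mathbf 1\{i=j\}$, where $\chi_i$ is an average of permuted copies of $\chi$.

The symmetrization of $g\otimes g'$ is $\{(g+g')/2\}^{\otimes2}-\{(g-g')/2\}^{\otimes2}$. Numbering the points from $1$ to $m$, the kernel is therefore a mixture of terms
$$
\Big\{\sum_{\pi}\prod_{l=1}^m\psi_l(u_{\pi(l)})\Big\}\,g(u)g(u'),
$$
where $\pi$ runs over permutations.

For a configuration of $m'\le m_*$ points, consider the homogeneous polynomial
$$
P(t_0,\dots,t_m)=\prod_{i=1}^{m'}\Big\{t_0+\sum_{l=1}^mt_l\psi_l(u_i)\Big\}.
$$
The coefficient of the monomial $t_1\cdots t_m$ is the permutation sum above if $m'=m$, and is zero otherwise.

Evaluations at points of any nonempty open set span the dual of the polynomials of degree at most $m_*$. This coefficient is thus a fixed finite linear combination of values of $P$ at points with $|t_0-1|+\sum_{l\ge1}|t_l|<\eta_0$. Each value has the form $\prod_iw(u_i)$, where $w=t_0+\sum_lt_l\psi_l$ satisfies $|w-1|\le\eta_0$.

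We obtain a measure that gives the required identity for $m$ points, and zero for every other count up to $m_*$. Summing these measures over $m$ proves the lemma. ∎

### S1.2 Proof of Proposition 1

Fix a response $Y=y_r\pm y_{r'}=f+\sigma\varepsilon$ and a candidate set. Let $o$ collect the active coordinates that the candidate omits, and put $u=(x,z,o)$. By A2, $u$ has a density $w$ with values in $[1/C_0,C_0]$. Write
$$
\bar f(x,z)=\int f\,do=b_0(x)+b(x)^\top z,\qquad g=f-\bar f .
$$
The coefficients of $\bar f$ have bounded Hölder norm. The function $g$ is bounded and satisfies $\int g\,do=0$. It vanishes when the candidate contains the active variables.

For a cell $A$ in a block $Q$, let $g_A^2$ and $g_Q^2$ be the Lebesgue averages of $g^2$ over $\{x\in A\}$ and $\{x\in Q\}$.

**The mean of the statistic.** Let $x_A$ be the center of $A$, and put $\Delta_A^{(\iota)}=b(x_A)-\hat b_Q^{(\iota)}$ for $\iota=1,2$. Since $NH^d\asymp1$, the block is usable with probability $\pi_Q\ge c$.

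Given usability, the two pilot errors are independent and identically distributed. Each is a bounded linear function of $p+1$ quantities of the form $O(a)+g(u_i)+\sigma\varepsilon_i$, with coefficients depending only on the design. They therefore have bounded fourth moments, and their common mean $\bar\Delta_A$ satisfies
$$
|\bar\Delta_A|\le C(a+g_Q). \tag{S3}
$$

For a tuple in $A$, put
$$
G=\sum_i\lambda_ig(u_i),\qquad E=\sum_i\lambda_i\{\bar f(x_i,z_i)-\bar f(x_A,z_i)\}.
$$
Each summand of $E$ is $O(a\delta)$. Because $\sum_i\lambda_i=0$,
$$
Y_\lambda-v^\top\hat b_Q^{(\iota)}=\sigma\sum_i\lambda_i\varepsilon_i+G+E+v^\top\Delta_A^{(\iota)} .
$$
Define
$$
\mathcal K_A[F]=\iint K_t(v)\,F\,\prod_i\big\{h^{-d}\mathbf 1(x_i\in A)\,w(u_i)\,du_i\big\}\,\varpi(d\lambda).
$$
For a Poisson process, the expected sum over distinct $k$-tuples is the integral against the $k$-fold product of the intensity. Thus
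$$
\mathbb EV=\sum_Ah^d\pi_Q^2\,\mathcal K_A[|\lambda|^2],\qquad
\mathbb E(U-\sigma^2V)=\sum_Ah^d\pi_Q^2\,\mathcal K_A\big[(G+E+v^\top\bar\Delta_A)^2\big]. \tag{S4}
$$

**Positive terms.** We claim that
$$
\mathcal K_A[|\lambda|^2]\ge c,\qquad \mathcal K_A[G^2]\ge c\,g_A^2. \tag{S5}
$$
First replace $K$ by its positive part $K^+$, and bound $w$ below. Integration over the omitted coordinates removes the cross terms in $G^2$. Keep only the term $\lambda_1^2g(u_1)^2$.

If $k=2$, then $\int_{[0,1]^p}K_t(v)\,dz_0\ge1$ for every $z_1$. If $k\ge3$, restrict $z_2,\dots,z_{k-1}$ to $[1/3,2/3]^p$. For every $z_1$, the point $\sum_{i\ge1}\lambda_iz_i$ is then a fixed distance from the boundary of the cube. Since $t\to0$ in this case, eventually $\int_{[0,1]^p}K_t^+(v)\,dz_0\ge1/2$. This proves (S5) for $K^+$, with constants that do not depend on $K$.

For the negative part, use $G^2\le C\sum_ig(u_i)^2$. In the $i$th term, integrate first in some $z_j$ with $j\neq i$. The two contributions are at most $C\|K^-\|_1$ and $C\|K^-\|_1g_A^2$, again with constants independent of $K$. Taking $\|K^-\|_1$ small proves (S5).

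**Error terms.** The same integration with $|K|$ gives
$$
|\mathcal K_A[E^2]|\le Ca^2\delta^2,\qquad |\mathcal K_A[GE]|\le Cg_A\,a\delta .
$$
We also have, entrywise,
$$
|\mathcal K_A[vv^\top]|\le Ct^k,\qquad |\mathcal K_A[(G+E)v]|\le Ct^{k-1}(g_A+a\delta). \tag{S6}
$$
For $k=2$, this follows from $|v|\le Ct$ on the support of $K_t$.

For $k\ge3$, the entries of $vK(v)$ and $vv^\top K(v)$ have Fourier transforms in $C_c^\infty(\mathbb R^p\setminus\{0\})$. Integrate out the $x_i$ and $o_i$, and apply Lemma S1. Rescaling the powers of $v$ supplies the additional factors $t$ and $t^2$. For the $i$th summand of $G+E$, absorb $\lambda_i$ into $\varpi$. The resulting function of $z_i$ has $L^2$ norm at most $C(g_A+a\delta)$, and the other functions are bounded. This proves (S6).

Now $t^k=\delta^2$ and $t^{k-1}\le\delta$. Combining these estimates with (S3) and Young's inequality gives
$$
\mathcal K_A\big[(G+E+v^\top\bar\Delta_A)^2\big]\ge c\,g_A^2-C\delta^2(a^2+g_Q^2).
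$$
Both $\sum_Ah^dg_A^2$ and $\sum_Ah^dg_Q^2$ equal $\int g^2$. When $M_0$ is large, $\delta$ is small enough for the positive term to absorb the term involving $g_Q$. Hence (S4) gives, for every candidate,
$$
\mathbb EV\ge c,\qquad \mathbb E(U-\sigma^2V)\ge-Ca^2\delta^2. \tag{S7}
$$
When $g=0$, the same estimates give $|\mathbb E(U-\sigma^2V)|\le Ca^2\delta^2$.

**Variance.** The contributions of different blocks are independent. Given the design of the third sample, the product of the two response factors has bounded second moment. Before normalization, the contribution of one block to $U$ or $V$ therefore has second moment at most $C\,\mathbb E(\sum K^\sharp)^2$, with the sum over the tuples in that block.

A block has $\delta^{-\kappa}$ cells, each with expected count of order $\delta^\kappa$. Classify pairs of tuples by the number $j$ of points they share, and apply Lemma S2.

- Pairs with $j=0$ contribute at most $C\delta^{2\kappa(k-1)}$.
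- If $1\le j<k$, each tuple has a point of its own. Integrating in these two points gives at most $C\delta^{\kappa(2k-j-1)}$.
- If $j=k$, Cauchy–Schwarz gives at most $C\delta^{\kappa(k-1)}t^{-(p+2-k)}$.

The last bound dominates. There are $O(N)$ blocks, and the normalizing factor has order $(N\delta^{\kappa(k-1)})^{-1}$. Therefore
$$
\operatorname{Var}U+\operatorname{Var}V\le\frac{C}{N\delta^{\kappa(k-1)}t^{p+2-k}}=\frac C{N\delta^{D_k}} .
$$

**Combining the estimates.** If $\kappa>4$, our tuning gives $a^2\delta^2\asymp(N\delta^D)^{-1/2}\asymp N^{-\gamma}$. If $\kappa\le4$, then $\delta\asymp1$, and both the bias and the standard deviation are $O(N^{-1/2})$.

By (S7) and Chebyshev's inequality, each candidate satisfies $U/V\ge\sigma^2-CN^{-\gamma}$ with probability at least $0.9$. A candidate containing the active variables satisfies $|U/V-\sigma^2|\le CN^{-\gamma}$ with the same probability. The Poisson sizes total more than $6N$ with probability $o(1)$.

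There are at most $n^C$ combinations of response and candidate. For large $C_1$, Hoeffding's inequality shows that all the medians satisfy their bounds simultaneously, with probability at least $1-1/n$. Each minimum over candidates is then within $CN^{-\gamma}$ of its target. Polarization and $N\asymp n/\log n$ complete the proof. ∎

### S1.3 Proof of Proposition 2

If $\kappa\le4$, take $\boldsymbol B=0$ and a uniform design. The Kullback–Leibler divergence is $O(n\rho^2)\to0$.

Assume now that $\kappa>4$. Renaming $\epsilon$, write $\rho=n^{-\gamma-3\epsilon}$. We use the first $d$ modifiers and the first $p$ covariates, and make all others independent and uniform. The mean is $f(x,z)\boldsymbol e$, so the components of $\boldsymbol y$ orthogonal to $\boldsymbol e$ carry no information. It suffices to treat the scalar model
$$
Y=f(x,z)+\sqrt{1+\theta\rho}\ \varepsilon .
$$

**Parameters.** Fix integers $m_*>1/\epsilon$ and $L\ge\max(2/\epsilon,\kappa)$. In this proof, let
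$$
H=n^{-(1+\epsilon)/d},\qquad a=c_2H^\alpha,\qquad \delta\asymp n^{-(1-4/\kappa)/(D+4)},
$$
with $\delta$ dyadic. Take $\mu$ from Lemma S4. The constants $c_2$ and $\eta_0$ are small and depend on $L$. By (2), for large $n$,
$$
\rho a^{-2}\|\mu\|\le n^{-\epsilon},\qquad n\rho^2\delta^D\le Cn^{-6\epsilon}. \tag{S8}
$$
Choose a real $\varphi\in C_c^\infty((-1,1)^d)$ with $\sum_{j\in\mathbb Z^d}\varphi(x-j)^2=1$.

**Local priors.** Multiply pairs of functions on $\mathcal U$ by the rule $(w,f)(w',f')=(ww',f+f')$. This defines a convolution $*$ of measures on pairs. For such a measure $\nu$ and a configuration $\mathbf u\in\mathcal U^m$, define a measure on $\mathbb R^m$ by
$$
\nu_{\mathbf u}(S)=\int\prod_iw(u_i)\,\mathbf 1\big\{(f(u_i))_i\in S\big\}\,\nu(dw,df).
$$
Then $(\nu*\nu')_{\mathbf u}=\nu_{\mathbf u}*\nu'_{\mathbf u}$.

By solving a Vandermonde system, choose numbers $\beta_r$, $|r|\le L$, with $\sum_r\beta_rr^j=\mathbf 1\{j=2\}$ for $0\le j\le2L$. Let $\mu_r$ be the image of $\mu$ under $(w,g)\mapsto(w,ra\varphi g)$. Define
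$$
\mathcal L=\rho a^{-2}\sum_r\beta_r\mu_r,\qquad \nu^\theta=\sum_{l=0}^L\frac{(|\mathcal L|-\theta\mathcal L)^{*l}}{l!}.
$$
Each $\nu^\theta$ is a positive measure. Since $\sum_r\beta_r=0$, the $w$-marginal of $\mathcal L$ vanishes. Thus the $w$-marginal of $\nu^\theta$ does not depend on $\theta$. In particular, the total mass of $\nu^\theta_{\mathbf u}$ does not depend on $\theta$, and it is at least one.

**Local comparison.** Let $\mathbf u$ have $m\le m_*$ points, and put $\Lambda=\operatorname{diag}\{\varphi(x_i)^2\chi_i(\mathbf u)\}$. For $s\in[0,1]$, let $\mathsf n_s$ be the density of $\mathcal N(0,2^{-d}I+s\rho\Lambda)$.

Expand the translates of $\mathsf n_s$ to order $2L$ by Taylor's theorem in $L^1$. The weights $\beta_r$ retain only the quadratic term, which Lemma S4 evaluates. With (S8), this gives
$$
\Big\|\mathcal L_{\mathbf u}*\mathsf n_s-\frac\rho2\sum_i\Lambda_{ii}\,\partial_i^2\mathsf n_s\Big\|_1\le Ca^{2L+1}.
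$$
The subtracted term is $\partial_s\mathsf n_s$. Write $\exp_*$ for the convolution exponential. Differentiating $\exp_*(s\mathcal L_{\mathbf u})*\mathsf n_{\theta-s}$ in $s$ and integrating over $[0,\theta]$ yields
$$
\|\exp_*(\theta\mathcal L_{\mathbf u})*\mathsf n_0-\mathsf n_\theta\|_1\le Ca^{2L+1}.
$$

By (S8), $\nu^\theta_{\mathbf u}$ is within $Cn^{-\epsilon L}$ of $\exp_*\{(|\mathcal L|)_{\mathbf u}-\theta\mathcal L_{\mathbf u}\}$. So $\nu^0_{\mathbf u}$ is within $Cn^{-\epsilon L}$ of $\nu^\theta_{\mathbf u}*\exp_*(\theta\mathcal L_{\mathbf u})$. By the choice of $L$,
$$
\|\nu^0_{\mathbf u}*\mathsf n_0-\nu^\theta_{\mathbf u}*\mathsf n_\theta\|_1\le Cn^{-2}. \tag{S9}
$$
This bound is preserved when both measures are normalized.

**Global priors.** Consider the overlapping blocks $Q_j=H\{j+(-1,1)^d\}$, $j\in\mathbb Z^d$, that meet $[0,1]^d$. Almost every $x$ lies in exactly $2^d$ of them. Given a pair $(w_j,f_j)$ for each block, put
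$$
W(x,z)=\prod_{j:\,x\in Q_j}w_j(x/H-j,z),\qquad f(x,z)=\sum_{j:\,x\in Q_j}f_j(x/H-j,z).
$$
The design density is $W/\int W$. We take the prior proportional to
$$
\Big(\int W\Big)^n\prod_j\nu^\theta(dw_j,df_j).
$$

At each point, $W$ is a product of at most $2^dL$ numbers in $[1-\eta_0,1+\eta_0]$. Hence A2 holds for small $\eta_0$. Each $f_j$ is a sum of at most $L$ functions $ra\varphi g$ and vanishes near the boundary of its block. The coefficients of $f$ thus have Hölder norm at most $CaH^{-\alpha}=Cc_2$, so A1 holds for small $c_2$. Assumption A3 holds because $\rho\to0$.

The factor $(\int W)^n$ cancels the normalization of the design density. The joint law of the design and the local pairs is therefore proportional to
$$
\prod_j\Big\{\prod_{i:\,x_i\in Q_j}w_j(x_i/H-j,z_i)\ \nu^\theta(dw_j,df_j)\Big\}\prod_idx_i\,dz_i .
$$
This has two consequences. The law of the design does not depend on $\theta$. Also, given the design, the vectors of values of the $f_j$ are independent, with laws proportional to $\nu^\theta_{\mathbf u_j}$. Here $\mathbf u_j$ is the rescaled configuration in $Q_j$.

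**Comparing the samples.** The design law is a mixture of i.i.d. laws with densities at most $C_0$. The probability that some block contains more than $m_*$ points is thus at most
$$
CH^{-d}(nH^d)^{m_*+1}=Cn^{1-\epsilon m_*}\to0 .
$$
Condition on a design for which this does not occur.

Under $\mathbb P_\theta$, split the error of observation $i$ into independent Gaussian pieces, one for each block containing $x_i$. Give the piece for $Q_j$ the variance $2^{-d}+\theta\rho\,\varphi(x_i/H-j)^2$. These variances sum to $1+\theta\rho$. The response vector is now a sum of independent block contributions.

Define an intermediate law by replacing each $\varphi^2$ in these variances with $\varphi^2\chi_i(\mathbf u_j)$. At most $2^dn$ blocks are occupied. By (S9), the intermediate law is within $C/n$ in total variation of the conditional law under $\mathbb P_0$.

The intermediate law differs from the conditional law under $\mathbb P_\theta$ only in the Gaussian variances. By data processing, their Kullback–Leibler divergence is at most
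$$
C\rho^2\sum_j\sum_{i:\,x_i\in Q_j}\{1-\chi_i(\mathbf u_j)\}^2 .
$$
By Lemma S4 and (S8), the expectation of this quantity over the retained designs is at most
$$
C\rho^2H^{-d}\sum_{m=1}^{m_*}(nH^d)^m\,\delta^D\ell^C\le Cn\rho^2\delta^D\ell^C\to0 .
$$
Pinsker's and Jensen's inequalities now give $\mathrm{TV}(\mathbb P_\theta,\mathbb P_0)\to0$, uniformly in $\theta$. ∎

### S1.4 Proof of Theorem 1

On the event of Proposition 1, the definition of $\hat\Omega$ gives
$$
\|\hat\Omega^{-1}-\Omega^{-1}\|_{\max}\le C(\log n/n)^\gamma .
$$
Under A3, the rows of $\hat\Omega$ and $\Omega$ have $\ell_1$ norm at most $C_0\sqrt{s_0+1}$. The identity $\hat\Omega-\Omega=\hat\Omega(\Omega^{-1}-\hat\Omega^{-1})\Omega$ therefore gives a bound of the same order for $\|\hat\Omega-\Omega\|_{\max}$. This symmetric matrix has at most $2s_0+1$ nonzero entries per row, so the bound also holds in operator norm. Off the event, the loss is bounded by a constant. This proves the upper bound.

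Under the priors of Proposition 2,
$$
\omega_{12}(\theta)=-\frac{\theta\rho}{2(1+\theta\rho)}. \tag{S10}
$$
Le Cam's two-point inequality for $\mathbb P_0$ and $\mathbb P_1$ bounds the minimax risk below by $cn^{-\gamma-\epsilon}$ in either norm. Since $\epsilon>0$ is arbitrary, the theorem follows. ∎

### S1.5 Proof of Corollary 1

For part 1, threshold $\hat\Omega$ at $n^{-\gamma+\epsilon}/2$ and use the entrywise bound in Section S1.4.

For parts 2 and 3, apply Proposition 2 with $\epsilon/2$. The network is empty under $\mathbb P_0$. Under $\mathbb P_1$ it has one edge, whose magnitude exceeds $n^{-\gamma-\epsilon}$ for large $n$. Since $\mathrm{TV}(\mathbb P_0,\mathbb P_1)\to0$, part 2 follows.

For part 3, fix an integer $J$ and take $\theta=1/J,2/J,\dots,1$. By (S10), the $J$ events
$$
\{\omega_{12}(\theta)\in I_n,\ |I_n|\le n^{-\gamma-\epsilon}\}
$$
are disjoint for large $n$. One of them has probability at most $1/J$ under $\mathbb P_0$, and hence at most $1/J+o(1)$ under the corresponding $\mathbb P_\theta$. As $\mathbb P_\theta$ is a mixture over $\mathcal P_n$, the infimum over $\mathcal P_n$ satisfies the same bound. Letting $J\to\infty$ completes the proof. ∎
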